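# The Exact Gap Threshold for Mean-Pooled Block Selection in Sparse Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Block sparse attention accelerates diffusion transformers by ranking key blocks with mean-pooled scores and keeping the top $K$. In a Gaussian token model, Hu et al. (2026) state a lower bound on the probability that this rule selects the blocks of largest attention mass. However, their proof compares pooled scores with noiseless centroid scores and does not control the mass. In this paper, we analyze the mass itself in the same model. We prove finite-sample bounds that improve their exponent, account for a pooling bias that their bound omits, and apply even without a similarity gap. In high dimension, we determine the worst-case gap required for correct selection, including its leading constant. Above this threshold selection succeeds for all key centroids, and below it selection can fail with probability tending to one. We also bound attention recall relative to the oracle, with an asymptotically optimal factor.

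## 1. Introduction

Attention dominates the cost of video diffusion transformers. Block sparse attention reduces this cost by evaluating only $K$ of the $M$ key blocks for each query block. The best blocks to keep are those of largest attention mass, but computing the masses requires the full attention matrix. Many methods therefore rank blocks by inner products of mean-pooled queries and keys.

The analysis behind DFSAttn (Hu et al., 2026, Theorem 4.4) asks when the two rankings select the same blocks. It suggests that a large centroid gap is the main requirement, that semantic drift is harmful, and that token noise averages out in large blocks. However, its proof treats the oracle selection as fixed, although the oracle depends on the same random tokens as the pooled scores.

Our key observation is that the log-mass of a block equals its *realized* pooled score plus a Jensen gap, up to normalization. This has two consequences. First, drift moves both rankings together, so they can agree without any centroid gap. Second, the Jensen gap varies across key blocks and does not vanish as blocks grow, so the rankings can disagree even when the pooled scores are almost noiseless.

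We quantify both effects and make three contributions:

- We prove finite-sample bounds for the true oracle, with and without a gap. We also strengthen the inequality established by the proof of Hu et al., and show that a bias correction is necessary.
- We determine the exact gap threshold in high dimension, through matching upper and lower bounds.
- We prove a gap-free recall guarantee relative to the oracle and show that its factor is asymptotically attained.

## 2. Related Work

### 2.1 Block scoring in sparse attention

The closest work is Hu et al. (2026), from which we take the model and the question. Xiao et al. (2025) derive a signal-to-noise ratio for retrieving a planted key through block means. Rossi (2026) places Gaussian noise directly on block scores and allocates budget using the cutoff margin. BFLA (Wu et al., 2026) bounds omitted mass deterministically through a score discrepancy, and our recall bound uses the same kind of exchange argument.

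It is known that pooling is biased. COBS (Tian et al., 2026) describes the key-side bias by cumulants, and PARK (Dai et al., 2026) identifies the error caused by averaging queries before the softmax. TriTile (Kim et al., 2026) derives a Gaussian correction proportional to the squared key norm, by an approximation that moves the query average inside the softmax ratio. In contrast, we keep the normalizer exactly. To our knowledge, no earlier work gives a sharp threshold for agreement with the oracle.

### 2.2 Top-$K$ recovery

Sharp thresholds of the form $\sqrt{2\log K}+\sqrt{2\log(M-K)}$ are known for variable selection (Butucea et al., 2018) and ranking (Chen et al., 2022). There the target is a fixed set, whereas ours is random and correlated with the scores. Our margin estimate adapts the leave-one-out argument of the isolation lemma (Mulmuley et al., 1987; Beier & Vöcking, 2006).

## 3. Preliminary

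### 3.1 Token representation model

Consider one head of dimension $d$, with $N=MB$ tokens in $M$ blocks of size $B$. Let $\beta=d^{-1/2}$ and $A_{ij}=e^{\beta\langle q_i,k_j\rangle}/\sum_{j'}e^{\beta\langle q_i,k_{j'}\rangle}$. We fix a query block $\mathcal B_u$ and suppress its index.

**Assumption 3.1 (Token model; Hu et al., 2026).** For $i\in\mathcal B_u$ and $j\in\mathcal B_v$,
$$q_i=\bar q+\xi+\varepsilon_i^{(q)},\qquad k_j=\bar k_v+\xi_v+\varepsilon_j^{(k)}.$$
The centroids are deterministic, with $\|\bar q\|^2,\|\bar k_v\|^2\le C$. The drifts $\xi,\xi_v\sim\mathcal N(0,\tau^2I)$ and the perturbations $\varepsilon\sim\mathcal N(0,\sigma^2I)$ are mutually independent, and $\sigma>0$.

The block averages are $\hat q=\bar q+\zeta$ and $\hat k_v=\bar k_v+\zeta_v$, where $\zeta,\zeta_v$ are independent $\mathcal N(0,\delta^2I)$ vectors and $\delta^2=\tau^2+\sigma^2/B$.

### 3.2 Block sparse attention

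**Definition 3.2 (Three selections).** For $1\le K<M$, the oracle set $\mathcal T_K$, the pooled set $\hat{\mathcal T}_K$ and the centroid set $\bar{\mathcal T}_K$ contain the $K$ blocks with the largest values of, respectively,
$$\alpha_v=\sum_{i\in\mathcal B_u}\sum_{j\in\mathcal B_v}A_{ij},\qquad \hat S_v=\langle\hat q,\hat k_v\rangle,\qquad \mu_v=\langle\bar q,\bar k_v\rangle .$$
Ties are broken by index. The centroid gap is $\Delta=\min_{v\in\bar{\mathcal T}_K,\,v'\notin\bar{\mathcal T}_K}(\mu_v-\mu_{v'})\ge0$.

Write $\gamma=K/M$, $K_1=K$, $K_2=M-K$ and $K_0=\min(K_1,K_2)$. The recall and the oracle recall are
$$\mathcal R=\frac1B\sum_{v\in\hat{\mathcal T}_K}\alpha_v,\qquad \mathcal R^\star=\frac1B\sum_{v\in\mathcal T_K}\alpha_v\ge\gamma .$$

## 4. Motivation

### 4.1 The existing bound

Hu et al. state that, for some constant $c$,
$$\mathbb P(\mathcal T_K=\hat{\mathcal T}_K)\ge1-K(M-K)\big[e^{-\phi_1}+e^{-\phi_2}\big],\qquad \phi_1=\frac{\Delta^2}{48C\delta^2},\quad \phi_2=c\min\Big(\frac{\Delta^2}{\delta^4d},\frac{\Delta}{\delta^2}\Big).\tag{1}$$
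They define the gap through the random set $\mathcal T_K$, and it equals $\Delta$ whenever it is positive. Their proof establishes (1) for the event $\hat{\mathcal T}_K=\bar{\mathcal T}_K$. Section 5.3 shows that (1) is false for the oracle event.

### 4.2 Pooling bias

**Definition 4.1 (Pooling bias).** Let $q_0=\bar q+\xi$, $Z(q)=\sum_we^{\beta\langle q,\hat k_w\rangle}$ and $p_v(q)=e^{\beta\langle q,\hat k_v\rangle}/Z(q)$. With expectations over a fresh $\varepsilon\sim\mathcal N(0,\sigma^2I)$ only, set
$$H_v=\beta^{-1}\big[\log\mathbb E_\varepsilon\, p_v(q_0+\varepsilon)-\mathbb E_\varepsilon\log p_v(q_0+\varepsilon)\big].$$

Lemma A.3 shows that the oracle ranks blocks by $\hat S_v+H_v$, up to an error that vanishes for large blocks. Lemma B.1 shows that $H_v$ favors blocks far from an attention-weighted average of the keys.

## 5. Theoretical Analysis

### 5.1 Finite-sample lower bound

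For $\eta\in(0,1)$, let $L=\log(8N/\eta)$ and
$$R_0=\sqrt C+\delta(\sqrt d+\sqrt{2L}),\qquad R_1=\sqrt C+\sqrt{\tau^2+\sigma^2}\,(\sqrt d+\sqrt{2L}),$$
$$\omega=\frac{L^{3/2}}{\sqrt B}\,e^{6\beta\sigma R_1\sqrt L},\qquad b_\eta=2\beta\sigma^2\big(R_0^2+c_1\omega R_1^2\big),$$
where $c_1$ is the universal constant of Lemma A.3.

**Theorem 5.1 (Probability of correct block selection).** *Under Assumption 3.1, let $\phi(x)=\max(x,0)^2/(12C\delta^2+4d\delta^4)$. Then*
$$\mathbb P(\hat{\mathcal T}_K=\bar{\mathcal T}_K)\ge1-K(M-K)e^{-\phi(\Delta)},\tag{2}$$
$$\mathbb P(\mathcal T_K=\hat{\mathcal T}_K)\ge1-\eta-K(M-K)e^{-\phi(\Delta-b_\eta)}.\tag{3}$$
*If $d\ge3$, then, whatever the gap,*
$$\mathbb P(\mathcal T_K=\hat{\mathcal T}_K)\ge1-\eta-\frac{17\,b_\eta K_0\sqrt{\log(M/K_0)}}{\delta\sqrt{\|\bar q\|^2+d\delta^2}}.\tag{4}$$

Since $12C\delta^2+4d\delta^4\le\max(48C\delta^2,\frac{16}3d\delta^4)$, inequality (2) implies what Hu et al. prove, with $c=3/16$. Inequalities (3) and (4) concern the true oracle.

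**Corollary 5.2 (Attention recall).** *For all centroids, $\mathcal R\ge e^{-\beta b_\eta}\mathcal R^\star$ with probability at least $1-\eta$. Hence $\mathbb E[\mathcal R]\ge e^{-\beta b_\eta}(\mathbb E[\mathcal R^\star]-\eta)$.*

The recall bound of Hu et al. is $\gamma\,\mathbb P(\mathcal T_K=\hat{\mathcal T}_K)$. It never exceeds $\gamma$ and degenerates when exact selection fails. Corollary 5.2 has neither restriction.

### 5.2 Sharp threshold

We next consider the scaling in which token coordinates have size of order one.

**Assumption 5.3 (High-dimensional scaling).** Along a sequence of models, $M\to\infty$, $\|\bar q\|^2\asymp C\asymp d$, $\sigma,\tau=O(1)$, $\log N=o(\sqrt d)$ and $\log M=o(\log^2B)$.

This allows $M$ and $B$ to be arbitrary positive powers of $d$, and allows $\sigma$ and $\tau$ to vanish at any rate. Define
$$b=\frac{2\sigma^2C}{\sqrt d},\qquad V=\delta^2\big(\|\bar q\|^2+C+d\delta^2\big),\qquad \chi=\min\Big(1,\frac b{\sqrt V}\Big).$$
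Here $b$ is the scale of the bias and $V$ is the largest variance of a pooled score. When $\chi K_0\ge1$, let
$$\Delta_\star=\sum_{j=1}^2\ \max_{0\le x\le1}\Big\{\frac{bx}2+\sqrt{2(V-C\delta^2x^2)\log(\chi K_j)}\Big\}.\tag{5}$$

**Theorem 5.4 (Exact gap threshold).** *Let Assumptions 3.1 and 5.3 hold, and fix $\theta\in(0,1)$.*

1. *If $\chi K_0\sqrt{\log(M/K_0)}\to0$, then $\mathbb P(\mathcal T_K=\hat{\mathcal T}_K)\to1$ for all key centroids, even when $\Delta=0$.*
2. *If $\chi K_0\to\infty$, then $\mathbb P(\mathcal T_K=\hat{\mathcal T}_K)\to1$ for all key centroids with $\Delta\ge(1+\theta)\Delta_\star$.*
3. *If $\chi K_0\to\infty$, there are key centroids with $\Delta\ge(1-\theta)\Delta_\star$ for which $\mathbb P(\mathcal T_K=\hat{\mathcal T}_K)\to0$.*

For a fixed budget $\gamma\in(0,1)$, these regimes leave out only the window $\chi M\asymp1$. If also $\|\bar q\|^2=C$ and $\delta\to0$, put $w=\delta\sqrt{8C\log(\chi M)}$. Then (5) reduces to maximizing $bx+w\sqrt{2-x^2}$, which gives
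$$\Delta_\star=(1+o(1))\begin{cases}\sqrt{2(b^2+w^2)},&b\le w,\\ b+w,&b\ge w.\end{cases}\tag{6}$$

### 5.3 Determinants of correct block selection

**Similarity gap.** In the setting of (6), the bound (1) is nontrivial only if $\Delta^2\ge(96-o(1))C\delta^2\log M$. When $b=o(w)$, the true threshold is $\Delta_\star^2=(16+o(1))C\delta^2\log(\chi M)$. The constant is six times smaller, and $\chi M$ replaces $M$.

**Token noise.** We have $\Delta_\star\ge b$ at every block size. Take $\tau=0$, $\sigma=1$, $\|\bar q\|^2=C=B=M=d$ and $K=\lfloor M/5\rfloor$. Part 3 gives centroids with $\Delta\ge\sqrt d$ for which the left side of (1) tends to zero. Its right side tends to one, because $\phi_1\ge d/48$ and $\phi_2\ge cd^{3/2}$. In this example $b_{1/M}=(1+o(1))b$, so the shift in (3) cannot be reduced by any constant factor.

**Semantic drift.** Since $\chi\asymp\min(1,\sigma^2/\delta)$, drift can remove the need for a gap. In the same example, take $\sigma^2=M^{-3/2}$ instead. With $\tau=0$ we have $\chi M\asymp M^{3/4}$, and selection can fail. With $\tau=1$ we have $\chi M\asymp M^{-1/2}$, and selection succeeds for all key centroids.

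**Recall.** Under Assumption 5.3 with $\delta\to0$ and $\eta=1/M$, the factor in Corollary 5.2 is $\exp(-(2+o(1))\sigma^2C/d)$. Appendix C shows that the constant $2$ is optimal.

## 6. Conclusion

We analyzed mean-pooled block selection against the true attention-mass oracle. The analysis gives finite-sample guarantees with and without a gap, the exact gap threshold in high dimension, and an optimal recall factor. The results concern the Gaussian token model, and the remainder $\omega$ is too conservative to certify practical block sizes numerically. The threshold remains open when $\log M$ is of order $\log^2B$ or larger, and between the regimes of parts 1 and 2 of Theorem 5.4.

## A. Proof of Theorem 5.1 and Corollary 5.2

Call $Y$ *$\rho$-sub-Gaussian* if $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2\rho^2/2}$ for all $\lambda$. This implies $\|Y-\mathbb EY\|_p\le c\rho\sqrt p$. In this appendix $c$ denotes universal constants. We use three standard facts.

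- An $\ell$-Lipschitz function of $g\sim\mathcal N(0,I_d)$ is $\ell$-sub-Gaussian (Boucheron et al., 2013, Theorem 5.5). In particular, $\mathbb P(\|g\|>\sqrt d+\sqrt{2L})\le e^{-L}$.
- The mean of $B$ centered i.i.d. variables satisfies $\|\bar W\|_p\le\sqrt{p/B}\,\|W_1\|_p$ for $p\ge2$ (Rio, 2009).
- The normal density $\varphi$ and tail $\bar\Phi=1-\Phi$ satisfy $\varphi(y)/(1+y)\le\bar\Phi(y)\le\frac12e^{-y^2/2}$ for $y\ge0$.

The proof rests on four lemmas.

**Lemma A.1 (Gaussian inner products).** *Let $X\sim\mathcal N(a,I_d)$ and $Y\sim\mathcal N(a',I_d)$ be independent. Put $\mu=\langle a,a'\rangle$ and $S=\|a\|^2+\|a'\|^2+d$. Then*

(i) *$\mathbb P(\langle X,Y\rangle\le t)\le e^{-(\mu-t)^2/(2S)}$ whenever $0\le t\le\mu$;*

(ii) *$\mathbb P\big(\pm(\langle X,Y\rangle-\mu)\ge z\sqrt S\big)\le e^{-z^2/(2+2z/\sqrt d)}$ for $z\ge0$ and either sign.*

*Proof.* For $|\lambda|<1$, integrating over $Y$ and then $X$ gives
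$$\log\mathbb Ee^{\lambda\langle X,Y\rangle}=-\frac d2\log(1-\lambda^2)+\frac{\lambda\mu+\lambda^2(S-d)/2}{1-\lambda^2}\le\frac{\lambda\mu+\lambda^2S/2}{1-\lambda^2}.$$
Note that $|\mu|\le S/2$. For (i), take $\lambda=-(\mu-t)/S$. The last numerator is then nonpositive, so the denominator may be dropped, and Chernoff's bound gives the claim.

For (ii), subtracting $\lambda\mu$ leaves $(\lambda^3\mu+\lambda^2S/2)/(1-\lambda^2)\le\lambda^2S/(2-2|\lambda|)$. Apply Chernoff's bound with $|\lambda|=z/(\sqrt S+z)$ and use $S\ge d$. ∎

**Lemma A.2 (Empirical Jensen gap).** *Let $Y_1,\dots,Y_B$ be i.i.d. and $\rho$-sub-Gaussian, with average $\bar Y$. Put*
$$G=\log\Big(\frac1B\sum_ie^{Y_i}\Big)-\bar Y,\qquad \Lambda=\log\mathbb Ee^{Y_1}-\mathbb EY_1\in[0,\rho^2/2].$$
*For $L\ge\max(2,\log B)$, let $\omega=L^{3/2}B^{-1/2}e^{3\rho\sqrt L}$. There is a universal $c_0$ such that $|G-\Lambda|\le c_0\rho^2\omega$ with probability at least $1-3e^{-L}$.*

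*Proof.* Assume $\mathbb EY_1=0$. By Jensen's inequality $G\ge0$, so $G-\Lambda\ge-\rho^2/2$. Outside probability $2e^{-L}$, we have $|\bar Y|\le\rho\sqrt{2L/B}$.

Suppose first that $\rho>\sqrt L/2$, which forces $\omega\ge1$. By Markov's inequality, outside a further probability $e^{-L}$, we have $G-\Lambda\le L+|\bar Y|\le7\rho^2$. This settles the case.

Otherwise, $p=\min(L,\sqrt L/\rho)\ge2$. Let $h(x)=e^x-1-x$, so that $0\le h(x)\le\frac12x^2\max(1,e^x)$, and set
$$W_i=e^{Y_i-\Lambda}-1-Y_i=h(Y_i-\Lambda)-\mathbb Eh(Y_i-\Lambda).$$
Hölder's inequality gives
$$\|W_1\|_p\le\|Y_1-\Lambda\|_{4p}^2\big(1+\|e^{Y_1}\|_{2p}\big)\le c(\rho\sqrt p+\rho^2)^2e^{p\rho^2}\le c\rho^2Le^{\rho\sqrt L}.$$
Outside probability $e^{-L}$, Markov's inequality gives $|\bar W|\le e^{L/p}\|\bar W\|_p$. Since $L/p\le1+\rho\sqrt L$ and $1+\rho^2\le e^{\rho\sqrt L}$, we obtain
$$|\bar W|\le c\rho^2e^{-\rho\sqrt L}\omega\le c\min(1,\rho^2)\,\omega,\qquad |\bar Y|\le c\min(1,\rho)\,\omega .$$
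Now $G-\Lambda=\log(1+\bar Y+\bar W)-\bar Y\le\bar W$, which is the upper bound.

If $\omega$ is below a small universal constant, then $|\bar Y+\bar W|\le\frac12$, and hence $G-\Lambda\ge\bar W-(\bar Y+\bar W)^2\ge-c\rho^2\omega$. For larger $\omega$, the bound $G-\Lambda\ge-\rho^2/2$ suffices. ∎

**Lemma A.3 (Oracle scores).** *There is a universal $c_1$ such that, with probability at least $1-\eta$, all blocks $v,v'$ satisfy $\|\hat k_v\|\le R_0$, $0\le H_v\le2\beta\sigma^2R_0^2$ and*
$$\Big|\beta^{-1}\log\frac{\alpha_v}{\alpha_{v'}}-(\hat S_v-\hat S_{v'})-(H_v-H_{v'})\Big|\le2c_1\beta\sigma^2\omega R_1^2.\tag{7}$$
*In particular,*
$$\beta^{-1}\log(\alpha_v/\alpha_{v'})\ge\hat S_v-\hat S_{v'}-b_\eta.\tag{8}$$

*Proof.* Outside probability $(B+M)e^{-L}$, we have $\|q_i\|\le R_1$ and $\|\hat k_v\|\le R_0$ for all $i,v$. Put $\rho=2\beta\sigma R_1$ and $e_0=c_0\rho^2\omega$.

First condition on the queries, with all $\|q_i\|\le R_1$. For each $(i,v)$, apply Lemma A.2 to $Y_j=\beta\langle q_i,\varepsilon_j^{(k)}\rangle$, $j\in\mathcal B_v$. This gives
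$$\sum_{j\in\mathcal B_v}e^{\beta\langle q_i,k_j\rangle}=B\,e^{\beta\langle q_i,\hat k_v\rangle+G_{iv}},\qquad \big|G_{iv}-\tfrac12\beta^2\sigma^2\|q_i\|^2\big|\le e_0 .$$
The centering does not depend on $v$ and cancels in the softmax. Hence $|\log\alpha_v-\log\sum_ip_v(q_i)|\le2e_0$.

Next condition instead on $q_0$ and the keys, with all $\|\hat k_v\|\le R_0$. The gradient $\nabla\log p_v=\beta(\hat k_v-\sum_wp_w\hat k_w)$ has norm at most $2\beta R_0$. Thus the variables $Y_i=\log p_v(q_i)$ are i.i.d. and $2\beta\sigma R_0$-sub-Gaussian, with $\Lambda=\beta H_v$. This proves the bound on $H_v$. Since $R_0\le R_1$, Lemma A.2 also gives
$$\Big|\log\Big(\frac1B\sum_ip_v(q_i)\Big)-\beta\hat S_v+\frac1B\sum_i\log Z(q_i)-\beta H_v\Big|\le e_0 .$$
The term involving $Z$ is common to all $v$, so (7) holds with $c_1=12c_0$. The total failure probability is at most $(B+M+3N+3M)e^{-L}\le\eta$. ∎

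**Lemma A.4 (Cutoff margin).** *Let $X_1,\dots,X_M$ be independent Gaussians with arbitrary means and common variance $s^2>0$. Let $\hat T$ be their top-$K$ set, and let $\Gamma$ be the difference between the $K$-th and $(K+1)$-th largest values. For any fixed $K$-set $T$ and any $\lambda,z\ge0$,*
$$\mathbb P(\Gamma\le\lambda s)\le\lambda\Big[2(1+z+\lambda)e^{\lambda(z+\lambda)}\,\mathbb E|\hat T\setminus T|+M\varphi(z)\Big].$$

*Proof.* Let $t_v$ be the $K$-th largest of the variables other than $X_v$. Almost surely, $v\in\hat T$ exactly when $X_v>t_v$. If $\Gamma\le\lambda s$, the index ranked $K+1$ satisfies $X_v\in[t_v-\lambda s,t_v]$.

Fix $v$, condition on the other variables, and put $y=(t_v-\mathbb EX_v)/s$. The interval has probability $\int_0^\lambda\varphi(y-x)\,dx$. If $|y|\ge z+\lambda$, this is at most $\lambda\varphi(z)$. Otherwise it is at most
$$\lambda e^{\lambda|y|}\varphi(y)\le\lambda e^{\lambda(z+\lambda)}(1+z+\lambda)\bar\Phi(|y|).$$
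Whether or not $v\in T$, the conditional probability that $v\in\hat T\triangle T$ is at least $\bar\Phi(|y|)$. Take expectations, sum over $v$, and use $|\hat T\triangle T|=2|\hat T\setminus T|$. ∎

**Proof of Theorem 5.1.** For $v\in\bar{\mathcal T}_K$ and $v'\notin\bar{\mathcal T}_K$, apply Lemma A.1(i) with $X=\hat q/\delta$ and $Y=(\hat k_v-\hat k_{v'})/(\sqrt2\delta)$. Here $\hat S_v-\hat S_{v'}=\sqrt2\delta^2\langle X,Y\rangle$ and $2\delta^4S\le6C\delta^2+2d\delta^4$. Therefore
$$\mathbb P(\hat S_v-\hat S_{v'}\le t)\le e^{-\phi(\Delta-t)}\qquad(0\le t\le\Delta).$$
A union bound with $t=0$ gives (2). Taking $t=b_\eta$ and using (8) gives (3), which is trivial if $b_\eta>\Delta$.

For (4), let $\Gamma$ be the cutoff margin of the pooled scores. On the event (8), $\Gamma>b_\eta$ implies $\mathcal T_K=\hat{\mathcal T}_K$. Given $\hat q$, the scores are independent Gaussians with standard deviation $s=\delta\|\hat q\|$.

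Apply Lemma A.4 with $z=\sqrt{2\log(M/K_0)}\ge1.17$ and $|\hat T\setminus T|\le K_0$. If $\lambda z\le1/6$, the bracket is at most $K_0[2.42(1.15+z)+0.4]\le6K_0z$. Hence $\mathbb P(\Gamma\le\lambda s\mid\hat q)\le6\lambda zK_0$, and this is trivial when $\lambda z>1/6$. With $X=\hat q/\delta\sim\mathcal N(a,I_d)$, it follows that
$$\mathbb P(\Gamma\le b_\eta)\le6zK_0b_\eta\,\delta^{-2}\,\mathbb E\|X\|^{-1}.$$

For $d\ge3$ the function $\|x\|^{-1}$ is superharmonic, so $\|a\|\,\mathbb E\|X\|^{-1}\le1$. Gaussian integration by parts gives $(d-1)\mathbb E\|X\|^{-1}=\mathbb E\langle X-a,X/\|X\|\rangle\le\sqrt d$, so $\sqrt d\,\mathbb E\|X\|^{-1}\le3/2$. Together these give $\mathbb E\|X\|^{-1}\le2/\sqrt{\|a\|^2+d}$. Since $a=\bar q/\delta$ and $12\sqrt2<17$, (4) follows. ∎

**Proof of Corollary 5.2.** Match the blocks $v\in\hat{\mathcal T}_K\setminus\mathcal T_K$ bijectively with the blocks $v'\in\mathcal T_K\setminus\hat{\mathcal T}_K$. Each pair has $\hat S_v\ge\hat S_{v'}$, so (8) gives $\alpha_v\ge e^{-\beta b_\eta}\alpha_{v'}$. Summing proves the first claim. The second follows from $\mathcal R^\star\le1$. ∎

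## B. Proof of Theorem 5.4

Two further lemmas are needed. The first identifies the shape of the bias.

**Lemma B.1 (Shape of the bias).** *Suppose $\max_w\|\hat k_w\|\le R_0$, and let $a=\beta\sigma R_0$. For each pair $v,v'$ there is a probability vector $\pi$, with $\pi_w\le e^{9a^2}p_w(q_0)$, such that $\kappa=\sum_w\pi_w\hat k_w$ satisfies*
$$H_{v'}-H_v=\tfrac12\beta\sigma^2\big(\|\hat k_{v'}-\kappa\|^2-\|\hat k_v-\kappa\|^2\big).$$

*Proof.* For $\|k\|\le R_0$, let $y=\beta\sigma^2k+\varepsilon$, $F=Z(q_0)/Z(q_0+y)$ and $\Psi(k)=\log\mathbb E_\varepsilon F$. A Gaussian change of mean gives
$$\beta H_v=\tfrac12\beta^2\sigma^2\|\hat k_v\|^2+\Psi(\hat k_v)+\text{a term independent of }v.$$
Differentiating under the expectation,
$$\nabla\Psi(k)=-\beta^2\sigma^2\sum_w\pi_w(k)\hat k_w,\qquad \pi_w(k)=\frac{\mathbb E[p_w(q_0+y)F]}{\mathbb EF}.$$
The mean value theorem on the segment from $\hat k_v$ to $\hat k_{v'}$ gives the identity.

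It remains to bound $\pi$. Let $\kappa_0=\sum_wp_w(q_0)\hat k_w$. Jensen's inequality gives $1/F=\sum_wp_w(q_0)e^{\beta\langle y,\hat k_w\rangle}\ge e^{\beta\langle y,\kappa_0\rangle}$. Also, $\mathbb Ee^{\beta\langle y,h\rangle}=\exp(\beta^2\sigma^2(\langle k,h\rangle+\|h\|^2/2))$ for every vector $h$. Therefore
$$\mathbb E[p_w(q_0+y)F]=p_w(q_0)\,\mathbb E\big[e^{\beta\langle y,\hat k_w\rangle}F^2\big]\le p_w(q_0)\,\mathbb Ee^{\beta\langle y,\hat k_w-2\kappa_0\rangle}\le p_w(q_0)e^{15a^2/2}.$$
Finally, $\mathbb EF\ge1/\mathbb E[1/F]\ge e^{-3a^2/2}$. ∎

The second shows that two Gaussian samples cross without a large jump.

**Lemma B.2 (Small overshoot).** *Let $X_{(1)}<\dots<X_{(n_1)}$ and $Y_{(1)}>\dots>Y_{(n_2)}$ be the order statistics of two independent i.i.d. Gaussian samples, with standard deviations in $(0,s]$. Put $D_r=X_{(r)}-Y_{(r)}$. For integers $1\le r_0<r_1\le\min(n_1,n_2)/2$ and $t>0$,*
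$$\mathbb P\big(D_r\le0\text{ and }D_{r+1}\ge t\text{ for some }r_0\le r<r_1\big)\le4/r_0+2e^{-r_0t/(16s)}.$$

*Proof.* Let $F_1,F_2$ be the two distribution functions. Let $\mathcal G$ be the event that $F_1(X_{(r_0)})\ge r_0/(2n_1)$ and $1-F_2(Y_{(r_0)})\ge r_0/(2n_2)$. Chebyshev's inequality for binomial variables gives $\mathbb P(\mathcal G^c)\le4/r_0$.

Fix $r_0\le r<r_1$, and condition on the first $r$ order statistics of both samples, on $\mathcal G\cap\{D_r\le0\}$. Then $X_{(r+1)}$ is the minimum of $n_1-r\ge n_1/2$ independent variables conditioned to exceed $X_{(r)}$. Since $\varphi\ge\frac12\Phi\bar\Phi$, its hazard rate at every $x\ge X_{(r)}$ is at least $n_1F_1(x)/(4s)\ge h:=r_0/(8s)$. By symmetry, both independent increments $I=X_{(r+1)}-X_{(r)}$ and $I'=Y_{(r)}-Y_{(r+1)}$ have hazard rate at least $h$.

With $a=-D_r\ge0$, the conditional probabilities therefore satisfy
$$\mathbb P(I+I'>a+t)\le\mathbb P\big(I>(a-I')_++\tfrac t2\big)+\mathbb P\big(I'>a+\tfrac t2\big)\le2e^{-ht/2}\,\mathbb P(I+I'>a).$$
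Take expectations and sum over $r$. The events $\{D_r\le0<D_{r+1}\}$ are disjoint because $D_r$ is increasing, so their probabilities sum to at most one. ∎

### B.1 Consequences of the scaling

Below, "whp" means with probability tending to one. Implicit constants may depend on Assumption 5.3 and on $\theta$, but not on the key centroids.

Take $\eta=1/M$. Then $B\to\infty$, $L=o(\log^2B)$ and $R_0,R_1=O(\sqrt d)$, so $\omega=B^{-1/2+o(1)}$. Consequently $b_\eta=O(b)$, the error in (7) is $o(b)$, and $e^{9a^2}=O(1)$ in Lemma B.1. Also, $V\asymp d\delta^2$ and $b\asymp\sigma^2\sqrt d$.

Write $\hat S_v-\mu_v=\langle\zeta,\bar k_v\rangle+\langle\hat q,\zeta_v\rangle$ and $\langle q_0,\hat k_v\rangle-\mu_v=\langle\xi,\bar k_v\rangle+\langle q_0,\zeta_v\rangle$. Gaussian tails and a union bound show that whp, uniformly in $v$,
$$|\hat S_v-\mu_v|+|\langle q_0,\hat k_v\rangle-\mu_v|=O(\sqrt{V\log M}),\qquad \|\zeta_v\|=O(\delta\sqrt d),\tag{9}$$
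$$\|\hat k_v-\hat k_1\|^2=\|\bar k_v-\bar k_1\|^2+2d\delta^2+o(d)\qquad(v\ne1).\tag{10}$$
Moreover, $\|\hat q\|^2=(\|\bar q\|^2+d\delta^2)(1+O_P(d^{-1/2}))$.

**Proof of part 1.** Here $\chi\to0$, so eventually $\chi=b/\sqrt V$. By (4), the failure probability is at most $1/M+O(\chi K_0\sqrt{\log(M/K_0)})\to0$. ∎

### B.2 Success above the threshold

**Proof of part 2.** Let $m=\chi M\to\infty$. Taking $x=1$ and $x=0$ in (5) shows that eventually $\Delta_\star\ge\max(b,\sqrt{V\log m})$. For $j=1,2$, set
$$z_j=\sqrt{2\log(\chi K_j)}+\tfrac\theta4\sqrt{\log m}.$$
Since $z_j=O(\sqrt{\log m})=o(\sqrt d)$,
$$K_j\,e^{-z_j^2/(2+2z_j/\sqrt d)}\le\chi^{-1}m^{-\theta^2/32+o(1)}.\tag{11}$$
By passing to subsequences, it suffices to treat two cases.

*Case 1: $b=o(\sqrt{V\log m})$.* We have $\sqrt V(z_1+z_2)\le(1+\theta/2)\Delta_\star\le\Delta$. Choose $t_0$ such that $\mu_v\ge t_0+z_1\sqrt V$ on $\bar{\mathcal T}_K$ and $\mu_v\le t_0-z_2\sqrt V$ on its complement.

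Match $\bar{\mathcal T}_K\setminus\hat{\mathcal T}_K$ with $\hat{\mathcal T}_K\setminus\bar{\mathcal T}_K$. In each pair, at least one pooled score is on the opposite side of $t_0$ from its mean. Lemma A.1(ii), applied to $\hat q/\delta$ and $\hat k_v/\delta$, has $\delta^4S\le V$. Together with (11), it gives
$$\mathbb E|\hat{\mathcal T}_K\setminus\bar{\mathcal T}_K|\le\chi^{-1}m^{-\theta^2/32+o(1)}.$$

Whp $b_\eta\le\lambda\delta\|\hat q\|$ for a deterministic $\lambda=O(b/\sqrt V)$. This $\lambda$ is $o(\sqrt{\log m})$. It is also $O(\chi\sqrt{\log m})$, as one sees by considering $\chi<1$ and $\chi=1$ separately. Apply Lemma A.4 given $\hat q$, with $z=2\sqrt{\log m}$, and average:
$$\mathbb P(\Gamma\le b_\eta)\le o(1)+\chi\,m^{o(1)}\big(\chi^{-1}m^{-\theta^2/32}+\chi^{-1}m^{-1}\big)\to0 .$$
By (8), $\mathcal T_K=\hat{\mathcal T}_K$ whp.

*Case 2: $\sqrt{V\log m}=O(b)$.* Eventually $\chi=1$ and $m=M$. Since $b=O(\sqrt d)$, we have $\beta\sqrt{V\log M}=O(1)$ and $\delta\to0$.

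We first confine the bias to a deterministic subspace of low dimension. Let
$$\bar p_w=\frac{e^{\beta\mu_w}}{\sum_ve^{\beta\mu_v}},\qquad \Sigma=\sum_w\bar p_w\bar k_w\bar k_w^\top,$$
so that $\operatorname{tr}\Sigma\le C$. Let $P$ project onto the top $\ell=\lceil\sqrt{\log M}\rceil$ eigenvectors of $\Sigma$, and let $P^\perp=I-P$.

By (9), whp every vector $\pi$ from Lemma B.1 satisfies $\pi_w=O(\bar p_w)$ uniformly. For a unit vector $e$ with $Pe=0$,
$$\Big\langle e,\sum_w\pi_w\bar k_w\Big\rangle^2\le\sum_w\pi_w\langle e,\bar k_w\rangle^2=O(e^\top\Sigma e)=O(C/\ell).$$
Hence $\kappa=\kappa'+o(\sqrt d)$, where $\kappa'=P\sum_w\pi_w\bar k_w$ has norm at most $\sqrt C$.

Define $0\le y_v\le x_v\le1$ by $\|P^\perp\bar k_v\|^2=C(1-x_v^2)$ and $\|P\bar k_v\|^2=Cy_v^2$. Then $|\langle\kappa',\bar k_v\rangle|\le Cy_v$. Since $y^2-2y$ decreases on $[0,1]$,
$$C(1-2x_v)\le C(1-x_v^2+y_v^2-2y_v)\le\|\bar k_v\|^2-2\langle\kappa',\bar k_v\rangle\le C(1+2x_v).$$
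Lemma B.1 now gives, uniformly over pairs,
$$H_{v'}-H_v\le\tfrac b2(x_v+x_{v'})+o(b).\tag{12}$$

Next, write $\hat S_v-\mu_v=\langle P\zeta,\bar k_v\rangle+E_v$, where
$$E_v=\langle\hat q,P^\perp\bar k_v+\zeta_v\rangle-\langle\bar q,P^\perp\bar k_v\rangle .$$
The first term is bounded for all $v$ by $\sqrt C\|P\zeta\|=O_P(\sqrt{V\ell})=o_P(\Delta_\star)$. Lemma A.1(ii) applies to $E_v$ with $\delta^4S=V-C\delta^2x_v^2$. By (11), whp
$$|E_v|\le z_j\sqrt{V-C\delta^2x_v^2}\qquad\text{for all }v,$$
where $j=1$ on $\bar{\mathcal T}_K$ and $j=2$ on its complement.

For $v\in\bar{\mathcal T}_K$ and $v'\notin\bar{\mathcal T}_K$, evaluate the two terms of (5) at $x_v$ and $x_{v'}$. This yields
$$\hat S_v-\hat S_{v'}\ge\tfrac b2(x_v+x_{v'})+\big(\tfrac\theta2-o(1)\big)\Delta_\star .$$
Thus $\hat{\mathcal T}_K=\bar{\mathcal T}_K$ whp. By (7) and (12), also $\mathcal T_K=\bar{\mathcal T}_K$ whp. ∎

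### B.3 Failure below the threshold

**Proof of part 3.** We draw the centroids at random. One dominant block fixes $\kappa$, and the other blocks form two groups with different biases.

*Step 1: parameters.* Let $\nu=(\log M/\sqrt d)^{1/2}\to0$ and $C'=(1-\nu)C$. For $j=1,2$, let $x_j$ be the larger of $\theta/2$ and a maximizer of the $j$-th term of (5). Put
$$\bar s_j^2=\delta^2\big(\|\bar q\|^2+C'(1-x_j^2)+d\delta^2\big)=(1+o(1))(V-C\delta^2x_j^2)\asymp V.$$
Let $n_1=K-1$, $n_2=M-K$ and
$$r_0=\lceil\chi^{-1}\log(\chi K_0)\rceil,\qquad r_1=\lfloor\min(n_1,n_2)/2\rfloor,\qquad Q_r=\sum_{j=1}^2\bar s_j\bar\Phi^{-1}(r/n_j).$$
Then $\chi r_0\to\infty$, $r_0/r_1\to0$ and $\log(n_j/r_0)\sim\log(\chi K_j)$. Hence
$$Q_{r_0}\sim\sum_j\bar s_j\sqrt{2\log(\chi K_j)},\qquad Q_{r_1}\ge0,\qquad Q_{r_0}-Q_{r_1}\gg\sqrt V .$$
Choose $W$ with $\sqrt V\ll W\ll Q_{r_0}-Q_{r_1}$, and set
$$t=\big(1-\tfrac\theta2\big)\tfrac b2(x_1+x_2),\qquad \Delta=t+Q_{r_0}-W.$$
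Raising a maximizer to $\theta/2$ retains at least a fraction $\sqrt{1-\theta^2/4}\ge1-\theta/2$ of the square root in (5). So $\Delta\ge(1-\theta/2-o(1))\Delta_\star\ge(1-\theta)\Delta_\star$ eventually. Also, $\Delta=O(\sqrt{d\log M})$.

*Step 2: centroids.* Let $e_1=\bar q/\|\bar q\|$, and let $e_2\perp e_1$ be a unit vector. Draw independent vectors $g_v\sim\mathcal N(0,I/d)$ in $\{e_1,e_2\}^\perp$, and set
$$\bar k_v=\begin{cases}\nu\sqrt C\,e_1+\sqrt{C'}\,e_2,&v=1,\\ \frac{\Delta}{\|\bar q\|}e_1+\sqrt{C'}\big(x_1e_2+\sqrt{1-x_1^2}\,g_v\big),&2\le v\le K\quad\text{(group 1)},\\ \sqrt{C'}\big(-x_2e_2+\sqrt{1-x_2^2}\,g_v\big),&v>K\quad\text{(group 2)}.\end{cases}$$
Whp $\max_v|\|g_v\|^2-1|=O(\sqrt{\log M/d})=o(\nu)$. Since also $\Delta^2/\|\bar q\|^2=O(\log M)=o(\nu C)$, whp all centroids satisfy $\|\bar k_v\|^2\le C$.

We have $\beta\mu_1\asymp\nu\sqrt d\gg\log M$, so the centroid gap is exactly $\Delta$. By (9), whp block 1 has the largest pooled score and $p_1(q_0)=1-o(1)$. Lemma B.1 then has $\kappa=\hat k_1+o(\sqrt d)$ for every pair.

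Up to $o(d)$, the squared distance $\|\bar k_v-\bar k_1\|^2$ is $2C(1-x_1)$ in group 1 and $2C(1+x_2)$ in group 2. By (10), Lemma B.1 and (7), whp all $v$ in group 1 and $v'$ in group 2 satisfy
$$\beta^{-1}\log\frac{\alpha_{v'}}{\alpha_v}=\hat S_{v'}-\hat S_v+\tfrac b2(x_1+x_2)+o(b)>\hat S_{v'}-\hat S_v+t.\tag{13}$$
The last inequality uses $x_1+x_2\ge\theta$.

*Step 3: a close pair at the cutoff.* Condition on $\hat q$ only, so that the $g_v$ remain random. The pooled scores of the two groups are then independent i.i.d. Gaussian samples. With $\zeta^\perp$ the projection of $\zeta$ onto $\{e_1,e_2\}^\perp$, their variances are
$$s_j^2=C'(1-x_j^2)\|\zeta^\perp\|^2/d+\delta^2\|\hat q\|^2=\bar s_j^2\big(1+O_P(d^{-1/2})\big).$$
Their means differ by
$$\Delta+\frac{\Delta}{\|\bar q\|}\langle\zeta,e_1\rangle+\sqrt{C'}(x_1+x_2)\langle\zeta,e_2\rangle=\Delta+O_P(\sqrt V).$$

Define $X_{(r)}$ from group 1, $Y_{(r)}$ from group 2, and $D_r$ as in Lemma B.2. When $r\to\infty$, the $r$-th smallest of $n$ uniform variables is $(1+o_P(1))r/n$. For $r\le n/2$, applying $\bar\Phi^{-1}$ gives $\bar\Phi^{-1}(r/n)+o_P(1)$, because $\varphi/\bar\Phi\ge\Phi/2$. These quantiles are $O(\sqrt{\log M})=o(\sqrt d)$, so replacing $s_j$ by $\bar s_j$ costs $o_P(\sqrt V)$. Therefore
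$$D_r=\Delta-Q_r+O_P(\sqrt V)\qquad\text{for }r\in\{r_0,r_1\}.$$
By the choice of $W$, whp $D_{r_0}<t$ and $D_{r_1}>0$.

Let $r^*$ be the first index with $D_{r^*}>0$. If $r^*\le r_0$, then $D_{r^*}\le D_{r_0}<t$. The event that $r_0<r^*\le r_1$ and $D_{r^*}\ge t$ has vanishing probability by Lemma B.2, because $r_0t/\sqrt V\ge\theta\chi r_0/4\to\infty$. So $0<D_{r^*}<t$ whp.

By the definition of $r^*$, the set $\hat{\mathcal T}_K$ consists of block 1, the blocks with scores $X_{(r)}$ for $r\ge r^*$, and the blocks with scores $Y_{(r)}$ for $r<r^*$. Thus the block $v$ with score $X_{(r^*)}$ is selected, and the block $v'$ with score $Y_{(r^*)}$ is not. However, (13) gives $\alpha_{v'}>\alpha_v$, so $\mathcal T_K\ne\hat{\mathcal T}_K$.

The norm constraints and the failure hold together whp over the centroids and the tokens. By averaging, some deterministic choice of centroids satisfies the constraints and has failure probability tending to one. ∎

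## C. Optimality of the Recall Factor

Let Assumption 5.3 hold with $K=o(M)$ and $\delta^2\log M\to0$. Choose $\Delta$ with $\sqrt{V\log M}\ll\Delta\ll\sqrt d$, and put $C'=C-\Delta^2/\|\bar q\|^2$. With $e_1,e_2$ as above, set
$$\bar k_v=\begin{cases}\frac{\Delta}{\|\bar q\|}e_1+\sqrt{C'}\,e_2,&v\le K,\\ -\sqrt{C'}\,e_2,&K<v\le2K,\\ \sqrt{C'}\,e_2,&v>2K.\end{cases}$$

By (9), whp $\hat{\mathcal T}_K=\{1,\dots,K\}$ and $p_w(q_0)=(1+o(1))/M$ for all $w$. Each $\pi$ in Lemma B.1 therefore puts mass $O(K/M)$ on the middle group, so $\kappa=\sqrt Ce_2+o(\sqrt d)$. Hence $H_{v'}-H_v=b+o(b)$ for $v\le K<v'\le2K$.

Comparing the selected blocks with the middle group through (7), we obtain whp
$$\mathcal R\le\exp\big(-(2-o(1))\sigma^2C/d\big)\,\mathcal R^\star .$$
This matches Corollary 5.2. ∎
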